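# Memory and the stability boundary for cooperation among Q-learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meylahn and Schäfer (2026) predict cooperation between Q-learners in the repeated prisoner's dilemma by comparing the smallest Q-value gaps of two memory-one equilibria. We ask how far this boundary moves when the learners may remember any number of rounds. We answer both for the gap and for the quantity it is meant to capture, the time until a greedy action first changes. Let $g$ be the normalised gain from defecting against a cooperator and $\ell$ the normalised loss from cooperating against a defector. With rare exploration, the memory-one gap boundary is $\delta=g+\ell$. Over all memory lengths it falls to exactly $\delta/(1-\delta)=g+\ell$, the risk-dominance threshold used to explain cooperation among humans. Lifetimes give a different answer. In the limit of slow learning and then rare exploration, and for $g,\ell\le1$, some strongly symmetric equilibrium outlives all-defection if and only if $\delta/(1-\delta)>(1+\ell)(g+\ell)$. All-or-none strategies attain both thresholds. We also find the exact memory-one lifetime boundary between win-stay, lose-shift and all-defection.

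*Artificial Intelligence, Collusion, Q-Learning, Memory, Large Deviations*

## 1 Introduction

Q-learners that keep exploring do not stay in one equilibrium, so it matters which equilibria are hard to leave. Meylahn and Schäfer (2026) measure this by the smallest gap between the Q-values of the prescribed action and its alternative. They predict cooperation when win-stay, lose-shift (WSLS) has a larger gap than All-Defect (AD), and the prediction agrees well with their simulations.

Their comparison is tied to a memory of one period, which limits a forgiving punishment to a single round. A longer memory permits longer punishments and so widens the gap in cooperative states. It also creates punishment states that resemble permanent defection, each of which must itself withstand exploration. How far, then, can memory move the boundary? Is there a region in which defection is the more stable outcome however much history the algorithms store?

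We show that there is such a region and determine it, first for gaps and then for lifetimes. The lifetime of an equilibrium is the time until one of its Q-value orderings is reversed under ordinary online $\epsilon$-greedy Q-learning. In the limit of rare exploration, cooperation is more stable than AD under the following conditions.

| | Measured by the gap | Measured by the lifetime |
|---|---|---|
| Memory one (WSLS) | $\delta>g+\ell$ (Meylahn and Schäfer) | $\dfrac{\delta-g}{1+\ell+\delta}>\displaystyle\int_0^{\log(1+\ell)}e^{-u}\cosh(\delta u)\,du$ |
| Any finite memory | $\dfrac{\delta}{1-\delta}>g+\ell$ | $\dfrac{\delta}{1-\delta}>(1+\ell)(g+\ell)$ |

The hypotheses are given in Section 4. The lifetime results are the main technical contribution. Q-values are updated from one another at very different rates, so a reversal can be built from fluctuations in many states at once. We control all such routes by tracing each Q-value backwards through its updates and bounding the number of explorations that can influence it.

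## 2 Related Literature

**Equilibria with finite memory.** Usui and Ueda (2021) and Meylahn and Janssen (2022) classify the memory-one equilibria. All-or-none strategies are studied by Hilbe et al. (2017), and Ueda (2021) shows when the memory-two version is an equilibrium of mutual reinforcement learning. Equilibria in which every deviation incurs a fixed loss are called uniformly strict by McLean et al. (2023). Our gap bounds use their idea that strictness raises the lowest attainable payoff, together with the worst-punishment argument of Abreu (1988).

**Thresholds for cooperation.** Blonski et al. (2011) derive the threshold $\delta/(1-\delta)=g+\ell$ axiomatically and test it on human subjects. Blonski and Spagnolo (2015) obtain it from strategic risk. Schaefer (2022) compares risk-based predictors for humans and simulated Q-learners. Here the threshold arises from maximising the Q-value gap.

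**Fluctuations.** Barfuss and Meylahn (2023) find that learning noise can promote cooperation. Dolgopolov (2024) and Xu and Zhao (2026) study the stochastic stability of memoryless learners. The closest rigorous work is Liu et al. (2026), who give conditions under which finite-precision memory-one learners cooperate with positive limiting frequency. Their conditions include $\ell<\alpha/(1-\alpha)$, so that one joint exploration can overturn defection, and they show that WSLS withstands two explorations. In our regime a reversal takes of order $1/\alpha$ explorations, and we determine the constant.

Geng et al. (2026) use a diffusion approximation to estimate switching rates for batched self-play in a one-shot stag hunt. Their rate for leaving defection depends on $(P-S)/(R-S)$, as does ours. The general large-deviation framework goes back to Freidlin and Wentzell (2012) and Dupuis and Kushner (1989). We know of no earlier comparison of lifetimes across all memory lengths.

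## 3 Model

Two players repeat a prisoner's dilemma with payoffs $T>R>P>S$. An increasing affine change of rewards, with the corresponding change of Q-values, does not affect play. We therefore put
$$g=\frac{T-R}{R-P},\qquad \ell=\frac{P-S}{R-P},$$
and take $(T,R,P,S)=(1+g,1,0,-\ell)$. The discount factor is $\delta\in(0,1)$, and we write
$$H=\frac1{1-\delta},\qquad \Lambda_k=\delta+\dots+\delta^k .$$

With memory $m$, the state $s_t$ lists the last $m$ action pairs. Player $i$ updates only the entry she has just played:
$$Q^i_{t+1}(s_t,a^i_t)=(1-\alpha)Q^i_t(s_t,a^i_t)+\alpha\Big[r^i_t+\delta\max_aQ^i_t(s_{t+1},a)\Big].$$
Independently in each period, each player takes her non-greedy action with probability $p=\epsilon/2$. We then say that she *explores*.

**Profiles.** A profile $\pi=(\pi^1,\pi^2)$ prescribes an action to each player in each state. It is *cooperative* if it prescribes $(C,C)$ in some state. It is *coordinated*, or strongly symmetric, if $\pi^1(s)=\pi^2(s)$ for all $s$. All five focal profiles of Meylahn and Schäfer are coordinated.

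For $k\le m$, the all-or-none profile $\mathrm{AON}_k$ prescribes $C$ exactly when the players' actions agreed in each of the last $k$ rounds. WSLS is $\mathrm{AON}_1$. Grim trigger (GT) prescribes $C$ only after $(C,C)$.

**Gaps.** Let $Q^{\pi,i}$ solve
$$Q^{\pi,i}(s,a)=\mathbb E\big[r^i+\delta Q^{\pi,i}(s',\pi^i(s'))\big],$$
where the opponent follows $\pi$ with probability $1-p$. The gap $\Delta^i_\epsilon(s)$ is the Q-value of the prescribed action minus that of the other action. At $\epsilon=0$ we write $\Delta^i(s)$ for the gap and $V^i(s)$ for the value of the prescribed action, and set
$$\sigma(\pi)=\min_{i,s}\Delta^i(s).$$
We call $\pi$ a *strict equilibrium* if $\sigma(\pi)>0$. Since $\Delta^i_\epsilon=\Delta^i+O(\epsilon)$, strict comparisons between profiles persist for small $\epsilon$.

For every memory, $\sigma(\mathrm{AD})=\ell$. Since $\sigma(\mathrm{WSLS})=\delta-g$, the boundary of Meylahn and Schäfer reduces to $\delta=g+\ell$ at $\epsilon=0$.

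**Lifetimes.** Let $\pi$ be a strict equilibrium, and start the learners at $Q^\pi$ in any state. The *lifetime* $\mathcal T$ is the first time at which some prescribed action is no longer the unique greedy action. Define
$$\underline\kappa(\pi)=\liminf_{\epsilon\to0}\liminf_{\alpha\to0}\frac{\alpha\log\mathbb E\mathcal T}{\log(1/\epsilon)},$$
and define $\overline\kappa(\pi)$ in the same way with upper limits. When the two agree we write $\kappa(\pi)$, so that $\mathbb E\mathcal T=\epsilon^{-(\kappa+o(1))/\alpha}$. We say that $\pi$ *outlives* $\pi'$ if $\underline\kappa(\pi)>\overline\kappa(\pi')$. For small $\epsilon$, the ratio of their mean lifetimes then grows exponentially in $1/\alpha$.

## 4 Theoretical Analysis

We begin by maximising the gap.

**Theorem 4.1 (Gap Boundary).**

*(a) The largest value of $\sigma$ among coordinated profiles of memory $m$ is*
$$\max\Big\{\ell,\ \max_{1\le k\le m}\min\{\ell+\delta^k,\ \Lambda_k-g\}\Big\},$$
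*and it is attained by AD or by some $\mathrm{AON}_k$. It exceeds $\sigma(\mathrm{AD})$ if and only if $\Lambda_m>g+\ell$.*

*(b) Suppose $2R\ge T+S$. Every cooperative profile of any memory, coordinated or not, has $\sigma\le\delta(1+g+\ell)-g$. Hence some cooperative profile of finite memory has a larger gap than AD if and only if*
$$\frac{\delta}{1-\delta}>g+\ell.$$

The proof is in Appendix A. The two terms in (a) express a trade-off. Lengthening the punishment raises the gap $\Lambda_k-g$ in cooperative states, but lowers the gap $\ell+\delta^k$ at the start of the punishment. A coordinated profile that beats AD must therefore forgive.

Our main result concerns the learning process itself. Its hypothesis $g,\ell\le1$ covers every game in which the memory-one gap boundary lies below one.

**Theorem 4.2 (Lifetime Boundary).** *Let $g,\ell\le1$. Then $\kappa(\mathrm{AD})=\log(1+\ell)$ for every memory. If*
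$$\frac{\delta}{1-\delta}>(1+\ell)(g+\ell),\tag{4.1}$$
*then $\mathrm{AON}_m$, played with memory $m$, outlives AD for all sufficiently large $m$. If (4.1) fails, no coordinated strict equilibrium of any memory outlives AD.*

The proof is in Appendices B and C. The threshold can be understood from two routes to a reversal.

In AD, suppose the opponent explores on $n$ successive occasions on which a player tries $C$ in a given state. This has probability $p^n$ and raises her Q-value from $-\ell$ to about $1-(1+\ell)e^{-\alpha n}$. The ordering reverses when $\alpha n=\log(1+\ell)$.

In a cooperative state, repeated defections by the opponent pull the value of $C$ down in the same way. Under the harshest punishment, the ordering reverses when $\alpha n=\log[(H+\ell)/(1+\ell+g)]$.

Comparing the two expressions gives (4.1). Most of the proof shows that no combination of fluctuations overturns AD more cheaply, and that no state of $\mathrm{AON}_m$ is as vulnerable as AD.

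With memory one, a further effect appears. A loss of value in a cooperative state lowers the value of the short punishment that leads back to it, which deepens the loss. This feedback can be computed exactly. Put
$$G(\tau)=\int_0^\tau e^{-u}\cosh(\delta u)\,du .$$

**Theorem 4.3 (Memory One).** *Let $m=1$, $g<\delta$ and $\ell>0$. Then*
$$\kappa(\mathrm{AD})=\log(1+\ell),\qquad \kappa(\mathrm{WSLS})=G^{-1}\Big(\frac{\delta-g}{1+\ell+\delta}\Big),\qquad \overline\kappa(\mathrm{GT})\le\log\big(1+(1-\delta)\ell\big).$$
*In particular, WSLS outlives AD if and only if*
$$g<\delta-(1+\ell+\delta)\,G\big(\log(1+\ell)\big).\tag{4.2}$$

The proof is in Appendix D. Since $G(\log(1+\ell))>\ell/(1+\ell)$, gaps and lifetimes rank the two equilibria in opposite orders throughout the band
$$g+\ell<\delta\le(1+\ell)(g+\ell).$$
There WSLS has the larger gap, yet AD outlives it. The two boundaries agree to first order as $g,\ell\to0$. The theorem also shows that AD outlives GT, which is consistent with the near absence of GT in the simulations of Meylahn and Schäfer.

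## 5 Numerical Illustration

The table gives the critical discount factors implied by the formulas above. A dash means that no $\delta<1$ suffices. The last row is the standard game $(T,R,P,S)=(5,3,1,0)$.

| $(g,\ell)$ | Gap, WSLS | Lifetime, WSLS | Gap, any memory | Lifetime, any memory |
|---|---|---|---|---|
| $(0.1,0.1)$ | 0.200 | 0.220 | 0.167 | 0.180 |
| $(0.3,0.3)$ | 0.600 | 0.784 | 0.375 | 0.438 |
| $(0.1,0.7)$ | 0.800 | – | 0.444 | 0.576 |
| $(1,0.5)$ | – | – | 0.600 | 0.692 |

The lifetime threshold over all memory lengths is always below $g+\ell$. Thus the memory-one gap boundary overstates the durability of WSLS, but understates what longer memory can achieve.

## 6 Conclusion

Memory enlarges the region in which cooperation is more stable than defection, up to an explicit limit. Measured by gaps, the limit is the familiar risk-dominance threshold. Measured by lifetimes, the required value of $\delta/(1-\delta)$ is larger by the factor $1+\ell=(R-S)/(R-P)$.

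The results have three limitations. First, a reversal may be undone by later learning, so lifetimes alone do not determine occupation times, and we make no claim about the stationary distribution. Second, the exponents are asymptotic, with $\alpha\to0$ before $\epsilon\to0$. Third, Theorem 4.2 leaves open whether asymmetric punishments can lower the lifetime threshold.

## 7 Declaration of generative AI use

This paper was produced by Claude, an AI system. No simulations were run.

## Appendix A. Proof of Theorem 4.1

Write $\sigma=\sigma(\pi)$ and $v_i=\min_sV^i(s)$. A deviation earns at least $-\ell$ in the current round. At a minimising state this gives $v_i\ge\sigma-\ell+\delta v_i$, so
$$v_i\ge(\sigma-\ell)H.\tag{A.1}$$
In a state $s$ where $(C,C)$ is prescribed,
$$V^i(s)\ge\sigma+1+g+\delta v_i.\tag{A.2}$$

**Part (a).** In $\mathrm{AON}_k$, a state that needs $d$ more agreeing rounds before cooperation has value $\delta^dH$. Its gap is $\Lambda_k-g$ if $d=0$, and $\ell+\delta^d+\dots+\delta^k$ if $1\le d\le k$. Hence $\sigma(\mathrm{AON}_k)=\min\{\ell+\delta^k,\Lambda_k-g\}$.

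Conversely, let $\pi$ be coordinated with $\sigma>\ell$. The players have a common value function with values in $[0,H]$, and its minimum $v$ is positive by (A.1). The state consisting of $m$ mutual defections must therefore prescribe $(C,C)$.

From a minimising state, play thus has $k\le m$ mutual defections before it reaches a state that prescribes $(C,C)$. Let $W\le H$ be the value there, so that $v=\delta^kW$. Then (A.1) gives $\sigma\le\ell+\delta^k$, and (A.2) gives
$$\sigma\le(1-\delta^{k+1})W-1-g\le\Lambda_k-g.$$
The last inequality also excludes $k=0$.

**Part (b).** If $2R\ge T+S$, then $V^1+V^2\le2H$. In a state that prescribes $(C,C)$, some player therefore has $V^i\le H$. By (A.1) and (A.2), $H\ge\sigma+1+g+\delta H(\sigma-\ell)$, which rearranges to the stated bound. That bound exceeds $\ell$ exactly when $\delta H>g+\ell$. In this case (a) supplies a suitable profile, because $\Lambda_m\uparrow\delta H$. ∎

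## Appendix B. Reduction to a deterministic problem

Fix a strict equilibrium $\pi$ and one player. An *entry* is a pair $x=(s,a)$. In the appendices we call it *greedy* if $\pi$ prescribes $a$ at $s$.

We choose parameters in the order $\tau,\zeta,\epsilon,\alpha$. Each of the last three is sufficiently small given the earlier ones, and in particular $\epsilon,\alpha\le\zeta$. Constants in $O(\cdot)$ may depend on the game, $\delta$, $\pi$ and $\tau$, but not on $\zeta$, $\epsilon$ or $\alpha$.

### B.1 Backward flows

Consider the *frozen process*, in which the players follow $\pi$ with exploration forever and always update from the entry prescribed in the next state. It agrees with Q-learning up to time $\mathcal T$, so we work with it throughout.

Let $c_u$ and $b_u$ indicate exploration in period $u$ by the player and by her opponent. These are independent Bernoulli$(p)$ variables. Let $x_u$ be the updated entry and $x_u^+$ the greedy entry at $s_{u+1}$.

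The *jump* $J_\epsilon(x)$ is the target $r+\delta Q^\pi(x^+)$ of $x$ when the opponent explores, minus the target when the opponent does not. We write $J=J_0$, so $J_\epsilon=J+O(\epsilon)$. The error $e_u=Q_u-Q^\pi$ satisfies
$$e_{u+1}(x_u)=(1-\alpha)e_u(x_u)+\alpha\big[J_\epsilon(x_u)(b_u-p)+\delta e_u(x_u^+)\big].\tag{B.1}$$
By induction, $\|e_u\|_\infty\le H\|J_\epsilon\|_\infty$.

The *flow* from entry $x$ at time $t$ is defined backwards in time by
$$\nu_t=\mathbf 1_x,\qquad w_u=\alpha\nu_{u+1}(x_u),\qquad \nu_u=\nu_{u+1}-w_u\mathbf 1_{x_u}+\delta w_u\mathbf 1_{x_u^+}.$$
We call $w_u$ the *weight* of period $u$. Telescoping (B.1) gives, for $v\le t$,
$$e_t(x)=\langle\nu_v,e_v\rangle+\sum_{u=v}^{t-1}w_uJ_\epsilon(x_u)(b_u-p).\tag{B.2}$$
Two properties follow from the definition.

* **(F1)** Masses are nonnegative, total at most one, and change by at most $\alpha$ per period. Period $u$ destroys mass $(1-\delta)w_u$, so $\sum w_u\le H$.
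* **(F2)** If an entry $y$ is updated $j$ times in $[u,u')$, then $\nu_u(y)\ge(1-\alpha)^j\nu_{u'}(y)$. Equality holds if $y$ is non-greedy, since such entries receive no mass.

### B.2 Probabilistic estimates

An event concerning a window of periods is *$\tau$-likely* if, given any earlier history, it fails with probability at most $Np^{\tau/\alpha}$. Here $N$ is independent of $\alpha$ and of the position of the window.

**Lemma B.1.** *There is $L$, independent of $\alpha$, such that the following is $\tau$-likely: every flow started at the end of a window of $\lfloor L/\alpha\rfloor$ periods has total mass at most $\zeta$ at its beginning.*

*Proof.* Split the window into $k$ nearly equal parts, where $((1+\delta)/2)^k\le\zeta$. In any $m+1$ consecutive periods, a given entry is updated with conditional probability at least $p^{2m+1}$. For large $L$, Chernoff's bound makes it $\tau$-likely that every entry is updated at least $1/\alpha$ times in every part.

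By (F2), the weights in a part then sum to at least half of the mass at its end. Each part therefore multiplies the total mass by at most $(1+\delta)/2$. ∎

Flows depend on future play, so the next estimate must be uniform over test functions. Put $\eta=\log2/\log(1/p)$, which tends to zero with $\epsilon$.

**Lemma B.2.** *Fix $L$ and a window of at most $L/\alpha$ periods beginning at $v$. It is $\tau$-likely that*
$$\alpha\sum_{u=v}^{t-1}\big[f(u,x_u)(b_u-\eta)+h(u,s_u)(c_u-\eta)\big]\le\tau+\zeta\tag{B.3}$$
*for all initial segments $[v,t)$ of the window and all $[0,1]$-valued functions $f,h$ that change by at most $2\alpha/\zeta$ when $u$ increases by one.*

*For $h=0$ and $f(\cdot,x)=0$, this remains true if the $c_u$, and the $b_u$ at updates of $x$, are set by any non-anticipating rule.*

*Proof.* Let $\lambda=\log(1/p)$. Then $\mathbb Ee^{\lambda(b_u-\eta)}=(2-p)/2\le1$. By Jensen's inequality, the bound of one also holds with $\lambda$ replaced by $\lambda z$, for $z\in[0,1]$.

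Fix deterministic $f,h$, and in each period reveal $c_u$ before $b_u$. The exponential of $\lambda$ times the sum in (B.3) is then a supermartingale. By the maximal inequality, the left side of (B.3) ever exceeds $\tau$ with probability at most $p^{\tau/\alpha}$.

The permitted functions are uniformly Lipschitz in $\alpha(u-v)\in[0,L]$. They therefore have a uniform $\zeta/(2L)$-net whose size is bounded independently of $\alpha$. A union bound over the net proves the first claim. For the second, the same process is still a supermartingale, because the modified variables have coefficient zero. ∎

### B.3 Lower bounds on lifetimes

Fix a state $s$, with greedy entry $x^{\mathrm g}$ and non-greedy entry $x^{\mathrm n}$, and a window $[v,t)$. Let $\nu^{\mathrm g},\nu^{\mathrm n}$ be the flows from these entries at time $t$, with weights $w^{\mathrm g},w^{\mathrm n}$. Put $\mu=\nu^{\mathrm g}+\nu^{\mathrm n}$.

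An exploration by the opponent in period $u$ is *paid* if $\mu_{u+1}(x_u)\ge\zeta$. An exploration by the player is *paid* if $\mu_{u+1}$ is at least $\zeta$ at the greedy entry of $s_u$. The window is *admissible* if

* it contains at most $(\tau+2\zeta)/\alpha$ paid explorations, and
* the weights $w^{\mathrm g}+w^{\mathrm n}$ of the opponent's unpaid explorations sum to at most $\zeta(\tau+2\zeta)$.

Define the *loss* by
$$\mathcal L=\sum_u(w_u^{\mathrm n}-w_u^{\mathrm g})J(x_u),$$
where the sum runs over the opponent's paid explorations.

**Lemma B.3.** *Suppose that for each player and state $s$ there is a constant $F<\Delta(s)$ such that $\mathcal L\le F+O(\zeta)$ on every admissible window. Then $\underline\kappa(\pi)\ge\tau$.*

*Proof.* Given $t$, put $v=\max\{0,t-\lfloor L/\alpha\rfloor\}$, with $L$ from Lemma B.1. Apply Lemma B.2 with $f(u,x)=\min\{1,\mu_{u+1}(x)/\zeta\}$, and let $h(u,s')$ be the value of $f$ at the greedy entry of $s'$.

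By (F1), $\alpha\sum f(u,x_u)\le2H/\zeta$. Also $h(u,s_u)=f(u,x_u)$ whenever $c_u=0$. Hence, for small $\epsilon$,
$$\alpha\sum_u\big[f(u,x_u)b_u+h(u,s_u)c_u\big]\le\frac{\tau+\zeta+4H\eta/\zeta}{1-\eta}\le\tau+2\zeta .$$
This implies both conditions for admissibility.

The first term in (B.2) is $O(\zeta)$, by Lemma B.1 or because $e_0=0$. It is therefore $\tau$-likely that
$$e_t(x^{\mathrm n})-e_t(x^{\mathrm g})=\mathcal L+O(\zeta)<\Delta_\epsilon(s)$$
for both players and all states. Thus $\mathbb P(\mathcal T=t)\le Np^{\tau/\alpha}$ for every $t$, which gives $\liminf_{\alpha\to0}\alpha\log\mathbb E\mathcal T\ge\tau\log(1/p)$. ∎

### B.4 Upper bounds on lifetimes

**Lemma B.4.** *Let $x$ be an entry at $s$. Suppose that $x$ is greedy and $J(x)<-\Delta(s)$, or that $x$ is non-greedy and $J(x)>\Delta(s)$. Then*
$$\overline\kappa(\pi)\le\log\frac{|J(x)|}{|J(x)|-\Delta(s)}.$$

*Proof.* Take $\tau$ with $|J(x)|(1-e^{-\tau})>\Delta(s)$, and put $n=\lceil\tau/\alpha\rceil$. We describe a trial with two phases.

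In the *waiting phase*, apply Lemmas B.1 and B.2 with $\zeta$ in place of $\tau$, taking $f(u,\cdot)=\nu_{u+1}$ and $h=0$. With probability tending to one as $\alpha\to0$, every flow has $\sum w_ub_u\le2\zeta+\eta H$. By (B.2), the phase then ends with $\|e\|_\infty=O(\zeta)$.

In the *forcing phase*, if $x$ is greedy, force $(c_u,b_u)=(0,1)$ at the next $n$ visits to $s$. If $x$ is non-greedy, force $b_u=1$ at its next $n$ updates. Under the forced law, the expected duration is at most a constant times $n$, with the constant independent of $\alpha$. So for a suitable $L'$, the phase ends within $L'/\alpha$ periods with probability at least $0.9$.

Apply (B.2) to this phase. By the second part of Lemma B.2, again with $\zeta$ in place of $\tau$, updates of entries other than $x$ contribute $O(\zeta)$ with probability tending to one. By (F2), updates of $x$ move $e(x)$ in the direction of $J(x)$ by at least $|J(x)|(1-e^{-\tau})-O(\zeta)$.

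Updates of $x$ contribute nothing to the other entry at $s$. If $x$ is greedy, the other entry is not updated during the phase. If $x$ is non-greedy, the flow from the other entry puts no mass on $x$. The ordering at $s$ is therefore reversed with forced probability at least $1/2$.

Each forced history has true probability at least $(p(1-p))^n$ times its forced probability. The trial lasts at most $L''/\alpha$ periods, with $L''$ independent of $\alpha$, and the estimates hold after any history. Repeating it gives
$$\mathbb E\mathcal T\le(2L''/\alpha)\,(p(1-p))^{-n}.$$
Hence $\overline\kappa\le\tau$. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 A general bound on the loss

Split the paid explorations of an admissible window into four classes:

* class 0: explorations by the player;
* class 1: explorations by the opponent at updates of $x^{\mathrm n}$;
* class 2: explorations by the opponent at updates of greedy entries with $J\ge0$;
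* class 3: explorations by the opponent at updates of greedy entries with $J<0$.

No other non-greedy entry carries mass, so the list is complete. Let $\theta_j$ be $\alpha$ times the size of class $j$. Then $\sum\theta_j\le\tau+2\zeta$. Our bounds are Lipschitz in the $\theta_j$, so we may maximise them over $\sum\theta_j\le\tau$ at a cost of $O(\zeta)$.

**Lemma C.1.** *Let $\nu$ be $\nu^{\mathrm g}$ or $\nu^{\mathrm n}$, and let $y$ be a greedy entry other than the starting entry of $\nu$. Throughout the window, $\nu_u(y)\le(1+\theta_0)/2+2\alpha$.*

*Proof.* Suppose $\nu_u(y)>1/2$. Let $u_1>u$ be the first time with $\nu_{u_1}(y)\le1/2$, which exists because $\nu_t(y)=0$. Then $\nu_{u_1-1}(y)\le1/2+\alpha$.

A period $r\in[u,u_1-2]$ can increase the mass at $y$ only if $x_r\ne y=x_r^+$. It then adds less than $\alpha/2$, because the other entries hold less than half a unit of mass.

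Match such a period $r$ with the first period $r'>r$ that does not satisfy $x_{r'}=x_{r'}^+=y$. The matching is injective, and $r'\le u_1-2$ for all but at most one $r$. In period $r'$, play is in the state of $y$. Either the player makes a paid exploration, or $x_{r'}=y\ne x_{r'}^+$ and more than $\alpha/2$ is removed from $y$.

The net increase over these periods is therefore at most $\theta_0/2+\alpha/2$. ∎

Suppose $J\le2$ at all greedy entries. By (F2), class 1 has total weight at most $1-e^{-\theta_1}+O(\alpha)$. By Lemma C.1, class 2 contributes at most $\theta_2(1+\theta_0)+O(\alpha)$ to the loss, and $\theta_2(1+\theta_0)\le e^{\theta_0+\theta_2}-1$. Consequently
$$\mathcal L\le J(x^{\mathrm n})^+(1-e^{-\theta_1})+\big(e^{\theta_0+\theta_2}-1\big)+\sum_{\text{class }3}w^{\mathrm g}_u|J(x_u)|+O(\zeta).\tag{C.1}$$

### C.2 All-Defect

This step needs only $g\le1$. In every state, $\Delta=\ell$, $J(s,D)=1+g\le2$ and $J(s,C)=1+\ell$. Lemma B.4 gives $\overline\kappa\le\log(1+\ell)$.

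Class 3 is empty. If $\sum\theta_j\le\tau<\log(1+\ell)$, then (C.1) gives
$$\mathcal L\le\ell-e^{-\theta_1}(1+\ell-e^\tau)+O(\zeta)\le\ell-e^{-\tau}(1+\ell-e^\tau)+O(\zeta).$$
Lemma B.3 now yields $\kappa(\mathrm{AD})=\log(1+\ell)$.

### C.3 Necessity of (4.1)

Put $K=1+\ell+g$. Condition (4.1) is equivalent to $H+\ell>(1+\ell)K$.

A coordinated strict equilibrium other than AD prescribes $(C,C)$ in some state $s$. Let $V_{ab}\in[0,H]$ be the common value after $(a,b)$ is played at $s$. Exchanging the players if necessary, assume $V_{DC}\ge V_{CD}$. For player 1,
$$\Delta(s)=\delta(V_{CC}-V_{DC})-g,\qquad -J(s,C)=1+\ell+\delta(V_{CC}-V_{CD}).$$
Thus $K+\Delta(s)\le-J(s,C)\le H+\ell$. Lemma B.4 gives $\overline\kappa\le\log((H+\ell)/K)$, which is at most $\log(1+\ell)$ when (4.1) fails.

### C.4 Sufficiency of (4.1)

In $\mathrm{AON}_m$, let $d\in\{0,\dots,m\}$ be the number of agreeing rounds still needed before cooperation. Agreement sends $d$ to $\max\{d-1,0\}$, disagreement sends it to $m$, and $V=\delta^dH$. Put
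$$\rho=1+\ell+\Lambda_m,\qquad \beta_d=H(\delta^d-\delta^{m+1}).$$
Direct calculation gives the following values.

| | $\Delta$ | $J$ at the greedy entry | $J$ at the non-greedy entry |
|---|---|---|---|
| $d=0$ | $\rho-K$ | $-\rho$ | $\rho-K-1$ |
| $d\ge1$ | $\ell+\beta_d$ | $1+g-\beta_d$ | $1+\ell+\beta_d$ |

Under (4.1), this is a strict equilibrium for large $m$, and (C.1) applies.

**The contribution of class 3.** Let
$$\tilde\rho=\frac{\rho}{1-\delta^{m+1}}=H+\frac{\ell}{1-\delta^{m+1}}.$$
Every greedy entry with $J<0$ satisfies $|J|\le\tilde\rho(\delta^d-\delta^{m+1})$.

Consider $\Phi_u=\sum_x\nu^{\mathrm g}_u(x)\delta^{d(x)}$. It starts at $\delta^{d(s)}$ and never increases as time runs backwards. An exploration in class 3 reduces it by $w^{\mathrm g}_u(\delta^{d(x_u)}-\delta^{m+1})$, which is at most $\alpha\Phi_{u+1}$.

If $Z_j$ is the total reduction due to the first $j$ of these explorations, then $Z_{j+1}\le Z_j+\alpha(\delta^{d(s)}-Z_j)$. Hence
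$$\sum_{\text{class }3}w^{\mathrm g}_u|J(x_u)|\le\delta^{d(s)}\tilde\rho\,(1-e^{-\theta_3})+O(\alpha).$$

Write $z_1=e^{-\theta_1}$, $z_2=e^{-\theta_0-\theta_2}$ and $z_3=e^{-\theta_3}$. At a state with $d(s)=d$, we have shown that $\mathcal L\le F_d+O(\zeta)$, where
$$F_d=J(x^{\mathrm n})^+(1-z_1)+z_2^{-1}-1+\delta^d\tilde\rho(1-z_3).$$
It suffices to prove, for large $m$ and every $d$, that $F_d<\Delta$ on the compact set
$$\{z\in(0,1]^3:\ z_1z_2z_3\ge1/(1+\ell)\}.$$
For each such $m$, continuity then allows some $\tau>\log(1+\ell)$ in Lemma B.3.

**Punishment states.** Let $d\ge1$ and $B=\delta^d\tilde\rho$. The required inequality is
$$(1+\ell+\beta_d)z_1>z_2^{-1}+B(1-z_3).$$
Multiply by $z_2z_3$, and use $z_2\le1$ and $\ell\le1$. It is enough that
$$1+\beta_d/2>z_3+Bz_3(1-z_3).$$
If $B\le1$, the right side is at most one.

If $B>1$, the right side is at most $1+B/4$, so it is enough that $B<2\beta_d$. In this case $\delta^d>1/\tilde\rho$. For large $m$ we have $\tilde\rho<2H$, and so
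$$2\beta_d-B=\delta^d(2H-\tilde\rho)-2H\delta^{m+1}>\frac{2H-\tilde\rho}{\tilde\rho}-2H\delta^{m+1}.$$
The last expression does not depend on $d$ and tends to $(H-\ell)/(H+\ell)>0$.

**Cooperative states.** Let $d=0$, and bound $J(x^{\mathrm n})^+$ by $\rho-K$. Both $\rho$ and $\tilde\rho$ tend to $\rho_\infty=H+\ell$. By compactness, it is enough to prove the limiting inequality
$$\rho_\infty z_3>K-1+z_2^{-1}+(\rho_\infty-K)(1-z_1).$$
By (4.1), $\rho_\infty=(1+\ell)(K+E)$ for some $E>0$. Since $\ell\le1$, we have $\rho_\infty-K\le K+2E$.

After multiplication by $z_1z_2$, the left side is at least $K+E$. The right side is at most
$$Kz_1+(K+2E)z_1(1-z_1)\le K+E/2.$$
This completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

Since $g<\delta<1$, the result for AD follows from Section C.2. For GT, the state $DD$ has gap $\ell$, and its non-greedy entry has jump $H+\ell$. Lemma B.4 gives the stated bound.

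For WSLS, use the table in Section C.4 with $m=1$, so that $\rho=1+\ell+\delta$. Let $\tau_W$ solve $\rho G(\tau_W)=\rho-K=\delta-g$. Put $Y(\tau)=\int_0^\tau e^{-u}\sinh(\delta u)\,du$. Then
$$G'=1-G+\delta Y,\qquad Y'=\delta G-Y,\qquad G(0)=Y(0)=0.\tag{D.1}$$
We have $\rho<2K$, and hence $G(\tau_W)<1/2$. Since $G(\tau)\ge1-e^{-\tau}$, we also have $\tau_W\le\log(\rho/K)$.

### D.1 Upper bound

Take $\tau>\tau_W$ and $n=\lceil\tau/\alpha\rceil$. After the waiting phase of Lemma B.4, require one period of mutual defection, followed by $n$ cycles $DD\to CD\to DD$. In each cycle only the opponent explores, and does so once. This event has probability at least $p^2(p(1-p)^3)^n$.

Along these cycles, (B.1) shows that $-e(DD,C)/\rho$ and $-e(CD,D)/\rho$ follow the Euler scheme for (D.1) with step $\alpha$. The initial error is $O(\zeta)$ and the error per step is $O(\alpha\zeta)$.

Thus $e(DD,C)=-\rho G(\tau)+O(\zeta)$ at the end, while $e(DD,D)$ remains $O(\zeta)$. The ordering at $DD$ is reversed. Repeating the trial gives $\overline\kappa\le\tau$.

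### D.2 Lower bound at $CD$ and $DC$

Fix $\tau<\tau_W$. We verify the hypothesis of Lemma B.3, beginning with the two *mismatch* states $CD$ and $DC$.

Here $J(x^{\mathrm n})=\rho$. Class 2 has jump $1+g-\delta\in(0,1)$. Class 3 has jump $-\rho$ and involves only entries other than $x^{\mathrm g}$. Applying Lemma C.1 to both flows and using $\rho<2K$, we obtain
$$\mathcal L\le\rho(1-e^{-\theta_1})+K\big(e^{\theta_0+\theta_2+\theta_3}-1\big)+O(\zeta)\le\rho-K+O(\zeta).$$
The second inequality uses $\tau\le\log(\rho/K)$. The bound $\rho-K$ is smaller than the gap $\ell+\delta$.

### D.3 Lower bound at $CC$ and $DD$

Here $J(x^{\mathrm n})<0$, so class 1 does not increase the loss. Class 2 contributes at most $\theta_2$. It remains to bound class 3.

All masses and weights below refer to $\nu^{\mathrm g}$. Write $\nu^{CC}$ and $\nu^{DD}$ for its masses at the greedy entries of $CC$ and $DD$, and $\nu^\times$ for its total mass at mismatch states.

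Cut the window after every period in which someone explores. Each block follows part of the path
$$\text{mismatch}\to DD\to CC\to CC\to\cdots$$
and has an exploration in its last period only. The final block may have none. Call a block *active* if its last period is at $CC$ or $DD$ and contains a paid exploration.

Process the blocks backwards in time. Let $\Gamma$ be the accumulated weight of the last periods of active blocks. Let $\Upsilon$ be the accumulated weight of the mismatch-to-$DD$ periods in active blocks. Class 3 contributes at most $\rho\Gamma$ to the loss.

Mass passes from $CC$ or $DD$ to a mismatch state only through an exploration by the opponent, and the unpaid ones have total weight $O(\zeta)$. Therefore
$$\nu^\times\le\delta\Gamma-\Upsilon+O(\zeta).\tag{D.2}$$

Set $X=\max\{\nu^{CC},2\zeta\}+\max\{\nu^{DD},2\zeta\}$. We claim that between blocks, as long as $\Gamma\le1/2$,
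$$X\le1-\Gamma+\delta\Upsilon+O(\zeta).\tag{D.3}$$
This holds initially, and a final block without exploration raises $X$ by at most $2\alpha$. There are four other cases.

1. *The last period is at a mismatch state.* The block consists of this period alone, and $X$ is unchanged.

2. *The block is active.* Removing weight $w$ from an entry lowers its term in $X$ by at least $w-3\zeta\alpha$. Adding $\delta w$ raises the term by at most $\delta w$. Loops at $CC$ only lower $X$. So $X+\Gamma-\delta\Upsilon$ rises by at most $6\zeta\alpha$. Over all active blocks, these errors sum to $O(\zeta)$.

3. *The block is inactive and its last period is at $DD$.* Since no exploration is paid, $\nu^{DD}<\zeta$ when we start processing the block. It stays below $2\zeta$, and $X$ is unchanged.

4. *The block is inactive and its last period is at $CC$.* In the same way, $\nu^{CC}$ stays below $2\zeta$. If the block contains a mismatch-to-$DD$ period, it also contains a $DD$-to-$CC$ period. So either $\nu^{DD}$ does not increase, or it becomes at most $(1-\alpha)\nu^{DD}+\alpha\nu^\times$. By (D.2) and $\Gamma\le1/2$, we have $\nu^\times\le1-\Gamma+O(\zeta)$. The new value of $X$ is therefore at most the larger of its old value and $1-\Gamma+O(\zeta)$. No error accumulates.

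This proves (D.3). By (D.2) and (D.3), the values after the $n$th active block satisfy
$$\Gamma_n\le\Gamma_{n-1}+\alpha\big(1-\Gamma_{n-1}+\delta\Upsilon_{n-1}+O(\zeta)\big),$$
$$\Upsilon_n\le\Upsilon_{n-1}+\alpha\big(\delta\Gamma_{n-1}-\Upsilon_{n-1}+O(\zeta)\big).$$
The right sides are increasing in both variables. Comparison with the Euler scheme for (D.1) gives $\Gamma_n\le G(n\alpha)+O(\zeta)$. For small $\zeta$ this is below $1/2$, so by induction the condition $\Gamma\le1/2$ holds throughout.

Let $\theta$ be $\alpha$ times the number of active blocks. Class 2 occurs only at mismatch states, so $\theta+\theta_2\le\tau+2\zeta\le\tau_W$. On $[0,\tau_W]$ we have $\rho G'\ge\rho(1-G)\ge K>1$. Hence
$$\mathcal L\le\rho G(\theta)+\theta_2+O(\zeta)\le\rho G(\tau)+O(\zeta).$$
Since $\rho G(\tau)<\delta-g$, Lemma B.3 gives $\underline\kappa\ge\tau$. Letting $\tau$ tend to $\tau_W$ in both bounds yields $\kappa(\mathrm{WSLS})=\tau_W$, and (4.2) follows because $G$ is strictly increasing. ∎
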